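# Fabrics without Steering: When Every Road Leads to Every Goal

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy on a geometric fabric has two jobs. It steers from one road to another, and it regulates speed. We ask whether the fabric can take over the first job entirely. Can one smooth fabric be laid out so that every road, from every initial position and direction, passes arbitrarily close to every goal?

We answer this for bounded, connected, smooth domains in $\mathbb R^n$, allowing unbounded curvature near the boundary. For $n\ge5$, such a fabric exists for every compact set of goals if and only if each boundary component has Euler characteristic zero. The fabric can conserve any prescribed Finsler energy, and a patch of friction on a goal then brings every motion to rest there, with no potential. For finitely many open goal regions, the same criterion holds for all $n\ge2$. When it fails, no compact set is met by all the roads of any geometric fabric. The criterion always holds in even dimensions and fails for a ball in odd dimensions.

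## I. Introduction

Ratliff and Van Wyk [1] picture a geometric fabric as a network of roads. Its unforced motions follow paths that do not depend on speed, and any policy splits into a part that steers between these paths and a part that regulates energy. The fabric is shared among tasks, so whatever steering it takes over is steering that no policy has to learn.

How far can this go? In the extreme case the fabric does all the steering, and the policy only decides when to stop. One fabric must then serve all goals at once, so each road has to pass each goal. We insist on *every* road. If the goals fill a region, no road may close up, settle onto a loop, or run off toward a wall.

We show that in dimensions five and higher the only obstruction is topological, and that it sits at the walls. Consider an arm constrained only by its joint limits, modeled as a box with rounded corners. With six joints, a single geometric fabric carries every moving state past every point of any prescribed compact set. With seven joints, every geometric fabric has a road that misses any given compact set. These are existence results, with no bound on curvature or travel time.

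### A. Related work

Geometric fabrics were developed in [2], [3] and reformulated in [1]. Their convergence theorems use a task potential to pull the system off its roads. Navigation functions [4] likewise use one potential per goal, and converge from almost every initial condition. Gyroscopic obstacle avoidance [5] steers without doing work, but still uses a potential to reach the goal.

Euler characteristic obstructions to stabilization and safety are due to Kvalheim and Koditschek [6]; see also [7]. Our necessity proof is their Poincaré–Hopf argument, applied one wall at a time. The main contribution here is the converse.

On closed hyperbolic surfaces, all curves of constant geodesic curvature one are dense [8]. That example depends on a special geometry. For general first-order flows, Wilson's plug [9] traps orbits on invariant tori, and we borrow its mirror-symmetric design. A plug cannot simply be inserted into a second-order equation, because position must keep moving in the direction of velocity. Bangert and Röttgen [10] trap a geodesic without creating a closed one. We need to trap every road, and on sets that project onto all the goals. To enlarge the tori we use the conjugation idea of Anosov and Katok [11]. We know of no earlier construction of this kind for second-order equations on general domains.

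### B. A note on notation

The free space $Q\subset\mathbb R^n$, $n\ge2$, is bounded, open and connected, with smooth boundary. The components of $\partial Q$ are its *walls*. Fix a smooth function $d$ on $\overline Q$ that is positive on $Q$ and equals the distance to the boundary near the walls, and put $\nu=\nabla d$.

We write $S$ for the unit sphere and $[v]=v/|v|$. An HD$k$ function is positively homogeneous of degree $k$ in the velocity. Limit sets are forward limit sets. We use transversality, isotopy extension and the disc theorem as in [12].

### C. Overview

Section II states the main theorem and proves the obstruction. Section III turns roads back at the walls, which settles the case of finitely many goals. Section IV funnels the relevant roads into a region where they are straight. Section V builds a trap for straight roads, and Section VI spreads the traps over the goals.

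## II. The Limits of a Road Network

**Definition II.1 (Roads).** A *generator* is an HD2 equation $\ddot q=h(q,\dot q)$ on $Q$, smooth for $\dot q\ne0$. A *geometric fabric* is a generator that conserves a Finsler energy $\mathcal L$. No bounds are imposed at the walls. A *road* is the path traced from time zero onward by a maximal solution with $\dot q(0)\neq0$. It is *confined* if its closure is a compact subset of $Q$.

We use two facts from [1]. Energization turns any generator into a geometric fabric with any prescribed Finsler energy and the same paths. Accelerating along $\dot q$ does not change those paths. Roads are therefore the projections of the forward orbits of a nowhere vanishing vector field on $Q\times S$.

**Theorem II.2.** *For $n\ge2$, the following are equivalent.*

- *(a) There are a geometric fabric and a compact subset of $Q$ that meets all its roads.*
- *(b) Every wall has Euler characteristic zero.*
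- *(c) For any finitely many nonempty open subsets of $Q$, there is a geometric fabric whose roads are all confined and meet each of these sets.*

*For $n\ge5$, they are also equivalent to the following.*

- *(d) For every compact $K\subset Q$, there is a geometric fabric whose roads are all confined and contain $K$ in their limit sets.*

*In (c) and (d) the Finsler energy can be prescribed.*

Clearly (c) and (d) each imply (a). Before proving the rest, we record what (d) means for policies.

**Corollary II.3 (Braking suffices).** *Let $\tilde h$ be a fabric as in (d). Let $\beta\ge0$ be a smooth function on $Q$ that is positive at some point of $K$. Then every solution of*
$$\ddot q=\tilde h(q,\dot q)-\beta(q)\dot q$$
*with $\dot q(0)\neq0$ converges to rest at a point of the support of $\beta$.*

*Proof.* The motion follows a road, and $\dot{\mathcal L}=-2\beta\mathcal L$. So the speed $\sqrt{2\mathcal L}$ decreases at rate $\beta$ per unit of Finsler length. The road is infinitely long and accumulates at a point where $\beta>0$, so the integral of $\beta$ along it diverges. The motion converges to the first point where that integral equals the initial speed. This point lies in the support of $\beta$. ∎

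**Proposition II.4 (The obstruction).** *Condition (a) implies (b).*

*Proof.* Closed manifolds of odd dimension have Euler characteristic zero, so assume $n$ is odd. Let $W$ be a wall, with a collar $W\times(0,3\delta)$ that misses the compact set in (a).

Define a new generator on this collar. Use the old one for $d\le\delta$, its mirror image under $d\mapsto3\delta-d$ for $d\ge2\delta$, and a partition of unity in between. We obtain a nowhere vanishing field on $N\cong W\times\mathbb R\times S$. Every forward orbit meets the compact part over $\delta\le d\le2\delta$, and so meets a relatively compact open neighborhood $U$ of that part. Rescale the field to unit length in a complete metric, and call its flow $\phi_t$.

By compactness, there is $T$ such that every point of $\overline U$ lies in $U$ at some time in $[1,T]$. Hence $A=\phi_{[0,T]}(\overline U)$ is compact and forward invariant. Take a smooth $\psi\ge0$ that vanishes on $A$ and equals one outside a compact set $A'$. Put
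$$\mathcal V(p)=\int_0^\infty\psi(\phi_tp)\,dt.$$
Every point has a neighborhood that enters $U$ at a fixed time, so $\mathcal V$ is smooth. It is proper because $\mathcal V\ge\operatorname{dist}(\cdot,A')$, and it satisfies $\dot{\mathcal V}=-\psi$.

For $c>\max_{A'}\mathcal V$, the set $\{\mathcal V\le c\}$ is thus a compact manifold and a deformation retract of $N$, and the field points inward along its boundary. The Poincaré–Hopf theorem gives $0=\chi(N)=2\chi(W)$. ∎

**Remark II.5.** The condition concerns each wall separately. In $\mathbb R^3$ it says that all walls are tori. A ball with a genus two handlebody removed fails it, although $\chi(Q)=0$.

**Remark II.6.** No unbent Finsler geometry satisfies (a), whatever the walls. Its flow on $Q\times S$ preserves a smooth volume, also after a time change. Construct $A\subset Q\times S$ as above. Then $\phi_t(A)$ has full measure in $A$ for $t\ge0$, which leaves no room for an open set to enter $A$ from outside.

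## III. Turning Back at the Walls

It helps to separate the directions available at a point from the rule for switching among them.

**Definition III.1 (Labelled systems).** A *labelled system* is a smooth system
$$\dot q=X_s(q),\qquad \dot s=k(q,s)$$
on $Q\times S$ such that $X_s(q)\neq0$ and $s\mapsto[X_s(q)]$ is a diffeomorphism of $S$ for every $q$. We call $s$ the *label*.

**Lemma III.2.**

*(i) The forward orbits of a labelled system project to the roads of a geometric fabric with any prescribed energy.*

*(ii) Let $M\subset S$ be a compact submanifold, possibly with boundary. Deform the fields $X_s$, $s\in M$, over a compact subset of $Q$, so that $s\mapsto[X_s(q)]$ embeds $M$ at every $q$ and every stage. Then the deformation extends to one of labelled systems, supported over any neighborhood of that subset.*

*Proof.* For (i), use $u=[X_s(q)]$ as a coordinate and divide the field by $|X_s(q)|$. The system becomes $\dot q=u$, $\dot u=\kappa(q,u)$. Now energize $h(q,v)=|v|^2\kappa(q,[v])$.

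Part (ii) is isotopy extension with parameter $q$. Extend the velocity of the deformation to a field tangent to the spheres, cut it off, and integrate. The lengths $|X_s|$ extend as a positive function. ∎

We next choose a function $F_0$ on the labels, with critical set $M_0$.

- For odd $n$, fix $e\in S$ and put $F_0(s)=\langle e,s\rangle$. Then $M_0=\{\pm e\}$.
- For even $n$, regard $S\subset\mathbb C^{n/2}$ and put $F_0(s)=\sum_jj|s_j|^2$. Then $M_0$ consists of the coordinate circles.

Let $k_0$ be the gradient of $F_0$ in a metric on $S$. For even $n$ we take the metric invariant under $s\mapsto e^{i\vartheta}s$. Consider the systems
$$\dot q=X_s(q),\qquad \dot s=\frac{\omega(q,s)\,is+k_0(s)}{d(q)},\tag{1}$$
where the rotation term $\omega\,is$ is omitted for odd $n$.

**Proposition III.3 (Confinement).** *Assume (b). There are a labelled system (1), a bounded smooth function $\Theta(q,s)$ and $d_0>0$ such that $G=\log d+\Theta$ satisfies*
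$$\dot G\ge1\quad\text{wherever }d\le d_0.$$
*For even $n$, we have $X_s(q)=\Gamma(s)$ for a diffeomorphism $\Gamma$ of $S$. For odd $n$, the same holds outside an arbitrarily thin collar of the walls, with $\Gamma$ the identity.*

*Proof.* It suffices to find $X$, $\omega$ and $\Theta_0$, smooth up to the walls, with
$$\langle\nu,X_s\rangle+\partial_s\Theta_0\cdot\omega\,is>0\qquad(q\in\partial Q,\ s\in M_0).\tag{2}$$
Indeed, for $\Theta=\Theta_0+CF_0$,
$$d\,\dot G=\langle\nu,X_s\rangle+\partial_s\Theta_0\cdot(\omega\,is+k_0)+C\,\partial_sF_0\cdot k_0+O(d).$$
The coefficient of $C$ is positive off $M_0$, and $k_0$ vanishes on $M_0$. So for large $C$ the right side has a positive lower bound near the walls.

Let $n$ be odd. By (b), each wall $W$ carries a unit tangent field $Y$. The Gauss map $\nu:W\to S$ has degree $\pm\chi(W)/2=0$, so it is null-homotopic by Hopf's degree theorem. So is $Y$, since it is orthogonal to $\nu$. Lifting the homotopy gives $\mathbf R:\overline Q\to SO(n)$, equal to the identity outside the collar, with $\mathbf Re=Y$ on the walls. Put
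$$X_s=\mathbf Rs+\varsigma\nu,$$
where $0\le\varsigma\le\frac12$ is supported in the collar and equals $\frac12$ on the walls. This defines a labelled system, and (2) holds with $\Theta_0=0$.

Let $n$ be even. Choose $\Gamma$ so that no circle of $M_0$ is mapped into a closed hemisphere. For $n=2$ take the identity. For $n\ge4$, send $n+1$ points of each circle to the vertices of a simplex with the origin in its interior.

Put $\omega=e^{-N\langle\nu,\Gamma\rangle}$. Let $\bar m(q)$ be the mean of $\langle\nu,\Gamma\rangle$ over a circle of $M_0$, with weight $1/\omega$. For large $N$ it is positive on the walls. On each circle we can solve
$$\omega\,\partial_\vartheta\Theta_0=\bar m-\langle\nu,\Gamma\rangle.$$
Any smooth extension of $\Theta_0$ satisfies (2). ∎

Since $G$ is bounded above, every orbit reaches $\{d\ge d_0\}$. From then on it stays in the compact set $\{d\ge d_0e^{-2\sup|\Theta|}\}$. This conclusion survives, with smaller $d_0$, any change of the system over a compact subset of $Q$.

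The next lemma supplies targets that no confined road can miss. For $0<c<1$, the *core* of a ball is the concentric open ball with $c$ times its radius.

**Lemma III.4 (Forests).** *Let $A$ be a compact subset of an open set $V\subset\mathbb R^n$. Fix $c$, positive numbers $\rho,\Lambda$, and finitely many colors. There are finitely many disjoint closed colored balls in $V$ such that every arc in $A$ of length $\rho$ and curvature at most $\Lambda$ meets a core of each color.*

*Proof.* Cover a hyperplane with balls of radius $c/3$ whose centers fall into $J=J(n,c)$ classes, with centers in one class at least $3$ apart. Shift the $j$th class by $3j$ along the unit normal $u$. The unit balls around the shifted centers are disjoint. A curve that crosses this *curtain* with its tangent within angle $\alpha=c/(20J)$ of $u$ meets one of their cores.

Shorten the arcs so that $\Lambda\rho<\alpha/2$. Sort them into finitely many families, each with tangents within $\alpha$ of a fixed $u$. Allowing Lipschitz tangents, we may take each family compact in the $C^1$ topology.

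Treat the pairs consisting of a family and a color in turn, using only balls of diameter less than $\rho/2$. An arc is connected and its endpoints are more than $\rho/2$ apart, so the disjoint balls already chosen do not cover it. It therefore crosses the interior of a small disc in $V$ that is orthogonal to $u$ and misses those balls. Finitely many discs serve the whole family, and we move them slightly into distinct hyperplanes. Replace each disc by a piece of a sufficiently scaled-down curtain. ∎

*Proof that (b) implies (c).* The roads of Proposition III.3 eventually stay in one compact set, where their curvature is bounded. Apply Lemma III.4 with one color for each goal region. A compactly supported diffeomorphism of $Q$ carries the balls of each color into the corresponding region. Push the generator forward by this diffeomorphism and energize. ∎

## IV. Funneling Roads into a Straight Region

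From now on assume (b), let $n\ge5$, and fix a compact $K\subset Q$. The *straight region* of a system (1) is the interior of the set of $q$ at which $X_s(q)=\Gamma(s)$ and $\omega=0$ for all $s$. There, orbits with label in $M_0$ are straight lines.

**Proposition IV.1.** *The fields $X$ and $\omega$ of Proposition III.3 can be chosen, and then changed over a compact set, so that the straight region contains a compact connected set $K_1\supset K$ met by every forward orbit with label in $M_0$.*

*Proof for even $n$.* Decrease $d_0$ so that $\{d\ge d_0\}$ is connected and contains $K$. We will multiply $\omega$ by a cutoff $\lambda(q)\in[0,1]$. Orbits have unit speed, and over $\{d\ge d_0/2\}$ their curvature has a bound $\Lambda$ independent of $\lambda$.

Choose $\rho\le1/(4\Lambda)$ so that the $2\rho$-neighborhood of $\{d\ge d_0\}$ lies in $\{d\ge d_0/2\}$. Let $K_1$ be a finite union of closed balls of radius $\rho$, with centers $c_j\in\{d\ge d_0\}$, that covers $\{d\ge d_0\}$. Take $\lambda=0$ near $K_1$, and $\lambda=1$ outside the balls $|q-c_j|^2\le\rho^2+\epsilon$.

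Suppose an orbit avoids $K_1$. Consider a time interval of length $\rho/2$ during which it meets the $j$th enlarged ball. On that interval,
$$|q-c_j|^2\ge\rho^2,\qquad \frac{d^2}{dt^2}|q-c_j|^2\ge2-4\rho\Lambda\ge1.$$
So it spends at most $\sqrt{8\epsilon}$ of the interval in that ball. Hence $\lambda\ne1$ only for a fraction $O(\sqrt\epsilon)$ of the time. At those times $\dot G$ has a lower bound independent of $\epsilon$, and at all other times $\dot G\ge1$. For small $\epsilon$ this gives $G\to\infty$, which is impossible. ∎

*Proof for odd $n$.* Start with a connected smooth domain $K_1=\{d\ge d_1\}\supset K$, and take the collar in Proposition III.3 disjoint from it. Write $X_\pm=[X_{\pm e}]$. We first treat $X_+$.

Call a cooriented hypersurface *separating* if $X_+$ crosses it positively and $X_-$ negatively. Since $X_+\ne X_-$, small separating discs pass through every point. Every forward orbit of $X_+$ visits a fixed compact set, and none stays in $K_1$. So there are finitely many separating closed discs in $Q\setminus K_1$ whose interiors meet all forward orbits. Make them disjoint by cutting them into small overlapping pieces and sliding the pieces slightly along the orbits.

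Join the rim of each disc to $\partial K_1$ by an arc outside $K_1$. Let the arc leave the disc tangentially and end with a segment orthogonal to $e$ in the straight region. Generically the arcs are disjoint and do not meet the discs again. Generically they are also nowhere parallel to a vector $(1-\tau)X_+-\tau X_-$ with $0\le\tau\le1$, since these directions have dimension at most one in $S$.

Along each arc there is therefore a covector field that kills the tangent, is positive on $X_+$, and is negative on $X_-$. Attaching a thin strip along the arc enlarges the disc to a separating disc $D$. We take $D$ orthogonal to $e$ near the final segment, containing a point $o$ of that segment, and stopping short of $K_1$.

Take disjoint flow boxes $D\times[-3,3]$ of $X_+$, with coordinates $(\zeta,t)$. Make them so thin that they miss $K_1$, that $dt(X_-)<0$ in them, and that the slabs $1\le|t|\le2$ miss the final segments. Enlarge $K_1$ along those segments to contain neighborhoods of the points $o$. Keep it a smooth connected domain in the straight region, disjoint from the slabs.

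Let $\phi_\tau$ be an isotopy of $D$, fixed near its rim, from the identity to a map $\phi_1$ that sends the original disc into $K_1$. Replace $X_+$ by its image under
$$(\zeta,t)\mapsto(\phi_{\chi(t)}(\zeta),t),$$
where $\chi=1$ for $|t|\le1$ and $\chi=0$ for $|t|\ge2$. This changes $X_+$ only in the slabs, and all its forward orbits now meet $K_1$.

The new field still has $dt>0$, so it never points along $X_-$. The same is true with $\tau\chi$ in place of $\chi$. Lemma III.2(ii), with $M=\{\pm e\}$, extends the change to all labels away from $K_1$. Now repeat the construction for $X_-$, leaving $X_+$ fixed. ∎

Our traps will need a surface of labels to work in. Near each component of $M_0$, the Morse lemma gives coordinates in which
$$F_0=\text{const}\pm|a|^2+H(w),$$
with $H$ a nondegenerate quadratic form on $\mathbb R^{n-3}$. For even $n$ the coordinates are $(\vartheta,a,w)$, with $a\in\mathbb R$ and $is=\partial_\vartheta$. For odd $n$ they are $(a,w)$, with $a\in\mathbb R^2$, and both sets $\{w=0\}$ lie in one great two-sphere. We take the metric defining $k_0$ to be Euclidean in these coordinates.

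For small $a_0$, define the compact surfaces
$$M=\{w=0,\ |a|\le a_0\},\qquad M'=\{w=0,\ |a|\le a_0/2\}.$$
Choose a connected open set $O\supset K_1$ with compact closure in the straight region. Multiply the $a$-component of $k_0$ by a smooth $\mu(q,s)\in[0,1]$ that vanishes exactly on $\overline O\times M'$ and equals one outside a small neighborhood of that set. We call the result the *base system*. On $\overline O\times M'$ its labels are constant and its orbits are straight.

**Lemma IV.2.** *For small $a_0$, the base system has the following properties.*

*(i) There is a function $F$ on $S$, depending only on $w$ near $M'$, with $\dot F=0$ on $M$ and $\dot F>0$ off $M$.*

*(ii) If the label of a forward orbit stays in $M$, then its limit set contains an orbit with label in $M_0$.*

*Proof.* Choose $0\le\psi(t)\le t$ with $\psi=0$ on $[0,a_0^2]$, with $\psi'>0$ beyond that interval, and with $\psi(t)=t$ for $t\ge4a_0^2$. Let $\chi(w)$ be a fixed cutoff equal to one near zero. Put
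$$F=F_0\mp\chi(w)\big(|a|^2-\psi(|a|^2)\big).$$
Then
$$\partial_sF\cdot k_0=4|a|^2(1-\chi+\chi\psi')+|\nabla H|^2+O(a_0^2)|\nabla\chi|.$$
Since $\nabla H\neq0$ on the support of $\nabla\chi$, this has the required sign for small $a_0$. Neither $\mu$ nor the rotation affects $\dot F$. This proves (i).

In (ii), $|a|$ is monotone, so $\mu a=0$ on the limit set, where $|a|$ is constant. If $a\ne0$ there, a limit orbit stays in $\overline O\times M'$. It then follows a straight line forever, which is impossible. ∎

## V. Trapping Straight Roads

A Wilson plug bends its orbits through large angles. We must insert it for some labels and not for others, without ever letting two labels point the same way. The idea is to keep the plug's directions in a surface and let the labels move transversally to that surface.

Fix $s_0\in M_0$. Choose linear coordinates
$$p=(x,y,\xi,z)\in\mathbb C\times\mathbb C\times\mathbb R^{n-5}\times\mathbb R,$$
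and a coordinate $s\in\mathbb C$ on $M'$ centered at $s_0$, such that
$$\Gamma(s)=e_z+(0,s,0,0)+O(|s|^2).\tag{3}$$
Let $\eta(v_x,v_z)\in\mathbb C$ be smooth away from the origin, HD1, odd in $v_x$, and equal to $v_x^3/|v_x|^2$ for $|v_z|\le|v_x|$. Put
$$\varphi(v)=\frac{v_y-\eta(v_x,v_z)}{|(v_x,v_z)|}.$$
The *cap* at $s_0$ is the closed two-dimensional disc of directions
$$\mathcal D=\{[v]:\ v_z\ge0,\ v_\xi=0,\ (v_x,v_z)\ne0,\ \varphi(v)=0\}.$$

**Lemma V.1.** *For finitely many distinct $s_0$, the coordinates can be chosen so that the caps are disjoint and each meets $\Gamma(M)$ only at $\Gamma(s_0)$. For even $n$, an arbitrarily small change of any coordinates satisfying (3) suffices.*

*Proof.* For odd $n$, use at $e$ coordinates in which $M\subset\{x=0,\xi=0\}$. At $-e$, reverse the signs of $y$ and $z$. Each cap has $v_x\ne0$ away from its center. A common point of the two caps would have $v_z=0$ and $v_y=\eta=-\eta$, whereas $\eta\ne0$ there.

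For even $n$, the linear maps fixing the $(y,z)$-space pointwise preserve (3). They act transitively on the complement of that space, which contains the punctured cap. Since $2+2<n-1$, transversality lets us move the punctured cap off any finite union of surfaces in $S$. Do this for one cap at a time. ∎

We now define the plug. Write $x=re^{i\theta}$, and put
$$b=\Big(r-2,\ y+\frac{x^3}{3|x|^2},\ \xi\Big)\in\mathbb R^{n-2}.$$
Then $(\theta,b,z)$ are coordinates on the box $P=\{|b|\le1,\ |z|\le4\}$. It contains two *rings* $R_\pm=\{|b|\le\frac12,\ |z\mp2|\le\frac12\}$. Choose two smooth functions of $(b,z)$:

- $\Omega$ is odd in $z$, is supported in the interior of $P$, and equals $\operatorname{sgn}z$ on $\{|b|\le\frac34,\ 1\le|z|\le3\}$.
- $g\in[0,1]$ is even in $z$, equals one near $\partial P$, and vanishes exactly on the rings.

For $0\le\sigma\le1$, put
$$Z_\sigma=\big(v_x,\ \eta(v_x,v_z),\ 0,\ v_z\big),\qquad v_x=i\sigma\Omega x,\quad v_z=1-\sigma+\sigma g,$$
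and extend it by $e_z$ outside $P$. Its direction always lies in the cap. The reflection $z\mapsto-z$ sends $Z_\sigma$ to $-Z_\sigma$. Where $\Omega=\pm1$, we have $Z_1=\pm\partial_\theta+g\,\partial_z$. In particular, the rings are filled with closed orbits of $Z_1$.

Let $A_s$ be the linear map that fixes $\{z=0\}$ and sends $e_z$ to $\Gamma(s)$. Inequalities between real-linear maps of $\mathbb C$ are meant as inequalities of quadratic forms.

**Lemma V.2.** *There are $m,\delta>0$ and a smooth family of diffeomorphisms $\Phi_{\sigma,s}$ with the following properties. They equal $A_s$ when $\sigma=0$ and outside a compact subset of the interior of $P$, and $\Phi_{\sigma,0}$ is the identity. The fields $X_{\sigma,s}=(\Phi_{\sigma,s})_*Z_\sigma$ satisfy*
$$\varphi(X_{\sigma,0}(q))=0,\qquad \partial_s\varphi(X_{\sigma,s}(q))\ge mI\quad(|s|\le\delta)\tag{4}$$
*for all $q$ and $\sigma$.*

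*Proof.* Along a closed orbit in a ring, the components $v_x$ and $v_y$ of $v=Z_1$ both have length $r$. They rotate uniformly, once and three times per period respectively. Hence
$$v'=(0,rs,0,0)-2\langle s,v_y/r\rangle\,v$$
has mean zero along the orbit. Also $d\varphi_v(v')=s$, because $\varphi$ is HD0. Let $E_s$ be the mean-zero antiderivative of $v'$ along these orbits. Extend it to a field that is real-linear in $s$ and compactly supported in the interior of $P$. Put
$$\Phi_{\sigma,s}=A_s\circ(\mathrm{id}+\kappa\sigma E_s).$$

Since $\varphi(Z_\sigma)$ vanishes identically, moving the base point contributes nothing to first order in $s$. By (3), the derivative in (4) at $s=0$ is therefore
$$s\longmapsto\frac{v_z}{|(v_x,v_z)|}\,s+\kappa\sigma\,d\varphi_v(dE_s\,v),\qquad v=Z_\sigma.$$
The first term is positive definite except when $\sigma=1$ and the point lies in a ring. There the second term equals $\kappa s$. By compactness, the sum is uniformly positive definite for small $\kappa>0$. Continuity gives $m$ and $\delta$. ∎

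A *copy* of this model is its image under a translation and a dilation, with the field rescaled to equal $\Gamma(s)$ outside the box. These operations preserve directions. So (4) holds, with the same constants, for any finite arrangement of copies in disjoint balls.

The next lemma says that the arrangement may change as much as we like from one label to another, provided it changes logarithmically slowly.

**Lemma V.3 (Slow changes).** *Let $X_{t,s}$ be an arrangement whose positions, sizes and values of $\sigma$ depend smoothly on $t\in[0,1]$. For every $\delta'>0$ there is a smooth nonincreasing function $t(r)$, equal to one near $r=0$ and to zero for $r\ge\delta'$, with the following property. For all $q$ and $\tau\in[0,1]$, the map*
$$s\mapsto\varphi\big(X_{\tau t(|s|),s}(q)\big)$$
*has derivative at least $(m/2)I$ on $|s|\le\delta$. In particular, it embeds this disc.*

*Proof.* By (4) and compactness, $|\partial_t\varphi(X_{t,s}(q))|\le C|s|$. Since $\int_0dr/r$ diverges, we can choose $t$ with $r|t'(r)|\le m/(2C)$. A map of a convex set with uniformly positive definite derivative is an embedding. ∎

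By Lemma V.1, we can choose $\delta_0<\delta$ so that
$$[X_{\sigma,s}(q)]\notin\Gamma\big(M\setminus\{|s|<\delta\}\big)\qquad\text{for }|s|\le\delta_0.\tag{5}$$
Apply Lemma V.3 to turn the plug on. This gives a function $\sigma(s)$ that vanishes for $|s|\ge\delta_0$ and equals one exactly on a disc $|s|\le\delta_1$. Write $\mathcal Z$ for the field $Z_{\sigma(s)}$ on $P\times\{|s|\le\delta\}$, with $\dot s=0$. It equals $\pm\partial_\theta$ on $S^1\times U_\pm$, where
$$U_\pm=\{|b|<\tfrac12,\ |z\mp2|<\tfrac12,\ |s|<\delta_1\}$$
is a cell of dimension $n+1$.

It remains to replace the closed orbits by tori. In the $n$-dimensional cell $\{|b|<\frac12,\ |s|<\delta_1\}$, embed a shell $\Sigma=\mathbb T^{n-1}\times[-1,1]$ with the origin in its interior. Choose the following data.

- $V$ is a compactly supported field on that cell. On each torus of $\Sigma$ it is the linear field with frequencies $\alpha$, where $1,\alpha_1,\dots,\alpha_{n-1}$ are rationally independent.
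- $\gamma(z)$ is odd, is supported in $\frac32<|z|<\frac52$, and has $\gamma(2)=1$.
- $g_1(b,z,s)\ge0$ is even in $z$ and is supported in $\{|b|<\frac34,\ 1<|z|<3,\ |s|<\delta\}$. On $\overline{U}_\pm$ it vanishes exactly on $\Sigma\times\{z=\pm2\}$.

Put $\mathcal Y=g_1\partial_z+\gamma V$. For rational $\epsilon>0$, the field $\mathcal Z+\epsilon\mathcal Y$ leaves $S^1\times\Sigma\times\{z=\pm2\}$ invariant. This set is a union of $n$-dimensional tori, on each of which every orbit is dense. We call these the *trap tori*.

**Lemma V.4 (Traps).** *An orbit of $\mathcal Z+\epsilon\mathcal Y$ that enters the box either leaves at the point and with the label of the straight orbit, or is trapped in it forever. The limit set of a trapped orbit contains a trap torus. There is a point $p_0$ below the box such that all orbits starting in a neighborhood of $(p_0,0)$ are trapped. The neighborhood does not depend on $\epsilon$.*

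*Proof.* We have $\dot z\ge0$, with equality exactly on the trap tori. So the limit set of a trapped orbit lies in their union, and hence contains one of them. Orbits enter through $z=-4$ and can leave only through $z=4$. The reflection $z\mapsto-z$ reverses the field. An orbit that reaches $z=0$ is therefore symmetric, and it leaves at the mirror image of its entry point.

An orbit with $z=-3$ and $(b,s)\in\Sigma$ keeps $(b,s)$ in $\Sigma$ and cannot cross $z=-2$. To obtain $p_0$, follow a point with $z=-3$ and $(b,s)=0$ backward out of the box. Along the way $\mathcal Y=0$. ∎

Return to the coordinates $q=\Phi_{\sigma(s),s}(p)$, and enclose the boxes $A_s(P)$ in a ball centered at $p_0$. There are then a core of this ball, disjoint from the boxes, and an open *patch* of labels around $s_0$ with this property: every orbit in the core with label in the patch is trapped.

## VI. Spreading the Traps over the Goals

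We now prove that (b) implies (d). Each trap first makes a tour of $K$ as its label varies. Its tori are then stretched along that tour.

**Step 1: Placing the traps.** Cover $M_0$ by finitely many patches with distinct centers, and make their caps disjoint by Lemma V.1. The strict inequalities and condition (5) survive a small change of linear coordinates. So the patches, slightly shrunk, still serve.

An orbit of the base system with label in $M_0$ meets $K_1$. It then runs straight across a fixed shell
$$\{\rho\le\operatorname{dist}(\cdot,K_1)\le2\rho\}\subset O.$$
Apply Lemma III.4 in $O\setminus K_1$, with two colors for each patch and with the smallest of the core ratios. In each ball place a copy of the trap for its patch, and call the ball that copy's *home*. Every base orbit with label in $M_0$ now crosses the cores of two copies whose patch contains its label.

**Step 2: Touring the goals.** For each patch, form a smooth loop of arrangements of its copies. One at a time, with pauses in between, each copy shrinks, travels through $O$ outside all other homes, returns, and regains its size.

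For small $s$, each set $\Phi_{1,s}(\operatorname{int}R_\pm)$ contains a fixed ball $B_\pm$. Choose each tour so that the copies of $B_+$ sweep over all of $K$, and likewise those of $B_-$. This is possible because $O$ stays connected when disjoint closed balls are removed, and the homes miss $K$.

By Lemma V.3, run through this loop as the label approaches the center of the patch, within a disc $|s|\le\delta'<\delta_1$. Take these discs, one for each patch, very small and disjoint. The boxes of all the copies are then disjoint subsets of $O\times M'$. Inserting them in the base system defines a field $\mathcal X$ on $Q\times M$. Up to a positive time change, it equals $\mathcal Z$ in each box.

We check that $s\mapsto[X_s(q)]$ still embeds $M$ for every $q$.

- If $q$ lies in a home, only one copy ever affects it. Labels with $|s|\le\delta$ are separated by $\varphi$. The changed directions avoid those of the remaining labels by (5).
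- If $q$ lies in no home, only labels in the small discs are changed. For one disc, the preceding argument applies. Labels in different discs point into small neighborhoods of disjoint caps.

The same checks hold as we deform back to the base system, first scaling the tours and then $\sigma$ by the parameter $\tau$ of Lemma V.3.

**Step 3: Stretching the tori.** Fix a copy and a sign, and let $\pi:S^1\times U_\pm\to Q$ be the position map. For each fixed label, $\pi$ is a diffeomorphism onto an open solid torus. By Step 2, these solid tori cover $K$.

By compactness, there are finitely many closed $(n-1)$-dimensional discs $\Delta_l\subset U_\pm$, each in a slice of constant label, such that the sets $\pi(S^1\times\operatorname{int}\Delta_l)$ cover $K$. We can take the labels distinct, so the discs are disjoint.

The discs have positive codimension in the connected manifold $U_\pm$. By the disc theorem, a compactly supported diffeomorphism of $U_\pm$ carries disjoint discs in the middle torus of $\Sigma\times\{\pm2\}$ onto the $\Delta_l$. The covering of $K$ persists under $C^1$-small perturbations of the $\Delta_l$. So precompose with a compactly supported diffeomorphism that squeezes the whole shell close to its middle torus.

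Extend the result to $S^1\times U_\pm$ by the identity on $\theta$, and do this for all copies and both signs. We obtain a compactly supported diffeomorphism $\Psi$ of $Q\times M$ with two properties:

- $\Psi$ preserves $\mathcal Z$, because $\mathcal Z=\pm\partial_\theta$ on its support.
- The image under $\Psi$ of every trap torus projects onto a set containing $K$.

**Step 4: Recovering a fabric.** In each box, replace $\mathcal Z$ by
$$\Psi_*(\mathcal Z+\epsilon\mathcal Y)=\mathcal Z+\epsilon\,\Psi_*\mathcal Y,$$
keeping the same time change. We choose the rational number $\epsilon>0$ last. For small $\epsilon$, the resulting field on $Q\times M$ is $C^1$-close to $\mathcal X$, so its position component still embeds $M$ in $S$ at every $q$. Lemma III.2(ii) extends that component to all labels.

The added label component is tangent to $M$ and supported in $O\times M'$. Extend it to nearby labels so that it preserves $w$, and cut it off within the region where $F$ depends only on $w$. We now have a labelled system, unchanged near the walls, for which Lemma IV.2(i) still holds. By Lemma III.2(i), it defines a geometric fabric with the prescribed energy. All its roads are confined.

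**Step 5: Every road leads to every goal.** Let $\mathcal A$ be the limit set of any orbit of this system. Since $F$ is monotone, it is constant on $\mathcal A$, and so $\mathcal A\subset Q\times M$. Then $\Psi^{-1}(\mathcal A)$ is a compact invariant set for the system that has $\mathcal Z+\epsilon\mathcal Y$ in its boxes. Take an orbit in that set. We claim that it is eventually trapped.

Suppose it is not. By Lemma V.4, we can replace each complete passage through a box by the straight passage. This gives a forward orbit of the base system with label in $M$, which agrees with the true orbit outside the boxes. By Lemma IV.2(ii), its limit set contains an orbit with label in $M_0$.

That limit orbit crosses the cores of two copies whose patch contains its label. Because of the pauses in Step 2, one of those two copies is at home, at full size, for all nearby labels. Cores and patches are open. So our orbit also enters that core with such a label, and it is trapped. This is a contradiction.

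By Lemma V.4, $\Psi^{-1}(\mathcal A)$ contains a trap torus. By Step 3, the projection of $\mathcal A$ contains $K$. This completes the proof of Theorem II.2. ∎

## VII. Conclusions

In dimensions five and higher, a geometric fabric can do all the steering for any compact set of reaching tasks exactly when every wall has Euler characteristic zero. The policy is then left with a brake. For finitely many goal regions the same holds from dimension two. When a wall fails the condition, speed regulation alone cannot bring every moving state to any compact goal.

Two questions remain. We have not proved statement (d) for $n=2,3,4$, since our traps use three dimensions for the plug and two more to keep labels apart. We also have no estimate of how sharply such a network must bend, or of how long its roads take to arrive.
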